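# The Price of Caution: Trading Constraint Violations for Evaluations in Lipschitz Optimization with Unknown Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer that does not know the Lipschitz constants of its constraints must either take very small steps or accept some infeasible experiments. We determine this trade-off in the worst case. We consider a Lipschitz cost and $S$ black-box Lipschitz constraints in fixed dimension $D\ge2$, with exact evaluations and a strictly feasible starting point. The goal is to come within $O(\delta)$ of the best cost among the points connected to the start with feasibility margin $\delta$. For deterministic algorithms allowed $k\ge1$ infeasible evaluations, we prove that $\Theta(\delta^{-D-1/M(S,k)})$ evaluations are necessary and sufficient, where $M(S,k)$ is determined by a combinatorial game. With one constraint, a single violation recovers the rate $\delta^{-D}$ available when the constants are known. With two constraints the exponent is $D+1/(2^k-1)$, so no fixed number of violations recovers it. For $S\ge2$ and $\delta\to0$, recovering it takes $\Theta(S^2\log\log(1/\delta))$ violations, even for randomized algorithms. We also treat conservative prior bounds, disjoint feasible regions, bounded noise, and experiments that crash.

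## 1. Introduction

In controller tuning and process optimization, the cost and the constraints are often known only through experiments. Every experiment takes time, and an infeasible one may also waste material or damage equipment. The user therefore has two budgets, one for evaluations and a much smaller one for constraint violations.

If the Lipschitz constants of the constraints are known, each strictly feasible sample certifies a feasible ball, and the search can advance without violations. In practice these constants are seldom known. Overestimating them slows the search, and underestimating them causes violations.

Sabug, Ruiz and Fagiano [1] built their SMGO-$\Delta$ algorithm around this conflict. It estimates a separate constant for each constraint, and a risk parameter $\Delta$ moves it between cautious and risky behavior. They observe that safety cannot be guaranteed with unknown constants [1, Remark 2], and they measure the trade-off numerically [1, Section 6]. This paper answers the question behind those experiments: *how many evaluations can be saved by allowing one more violation?*

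### Previous work

SafeOpt [2] and its version for several constraints [3] expand a certified safe set from a feasible seed. They compete with the best point reachable with a given margin, and we adopt the same kind of benchmark. Safety based on Lipschitz bounds alone is developed in [4, 5, 6]. These methods need valid constants as input. The drawbacks of setting them too low or too high are discussed in [4], and a recent review notes that finding them remains difficult [7]. A related quantity, the norm in a reproducing kernel Hilbert space, is estimated from data with statistical guarantees in [8].

Other methods tolerate some violations. Marco et al. [9] formulate constrained optimization with a budget of failures and evaluate a strategy for it empirically. The methods in [10, 11] keep the fraction of unsafe evaluations below a prescribed rate.

Without constraints, unknown constants are handled by DIRECT [12] and AdaLIPO [13], among others. With known constants, the worst-case complexity $\Theta(\delta^{-D})$ is classical [14], and bounds for smooth constrained problems are given in [15]. None of these works determines the minimax relation between evaluations and violations when the constants are unknown, and we know of no other work that does.

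Our algorithm discards a fixed fraction of the remaining hypotheses after each failure, an idea that comes from the halving algorithm and its generalizations [16, 17]. Search with a limited number of failures goes back to the egg-drop problem [18]. Search in which a failed trial names a violated constraint is studied in [19]. A multidimensional binary search with different feedback is analyzed in [20], whose lower bounds also hide the target on an anti-diagonal.

### Contributions of this work

The following statements refer to the model of Section 2: exact evaluations, $D\ge2$, a strictly feasible start, and a target connected to the start with margin $\delta$.

- We determine the deterministic minimax number of evaluations, up to a constant factor, for every $S$ and every $k\ge1$ (Theorem 2). Table 1 lists the resulting exponents.
- For $S\ge2$ and small $\delta$, we show that $\Theta(S^2\log\log(1/\delta))$ violations are necessary and sufficient for the rate $\delta^{-D}$. The lower bound holds for randomized algorithms (Theorem 3 and Corollary 2).
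- We quantify the cost of conservative prior bounds. If they certify a ball of radius $1/\Lambda\ge\delta$ around the start, the deterministic complexity is $\Theta(\delta^{-D}\Lambda^{1/M(S,k)})$. With no violations it is $\Theta(\delta^{-D}\Lambda)$.
- We extend the algorithm to disjoint feasible regions, bounded noise of unknown amplitude, and crashes (Section 6).

| Constraints | Violations allowed | Evaluations |
|---|---|---|
| $S=1$ | $k\ge1$ | $\Theta(\delta^{-D})$ |
| $S=2$ | $k\ge1$ | $\Theta(\delta^{-D-1/(2^k-1)})$ |
| $S\ge2$ | $1\le k<S$ | $\Theta(\delta^{-D-1})$ |
| $S\ge3$ | $S\le k\le S(S-1)/2$ | $\delta^{-D-\Theta(S/k)}$ |
| $S\ge2$ | $k\ge S^2\ln S$ | $\delta^{-D-\exp(-\Theta(k/S^2))}$ |

*Table 1: Deterministic minimax complexity with no prior information on the constants, for fixed $S$ and $k$ as $\delta\to0$.*

With one constraint, the boundary of the explored region can be ranked by slack and expanded from its safest point. With several constraints, the ranking depends on the unknown ratios of the constants, and learning those ratios costs violations.

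Section 2 states the problem. Sections 3 and 4 present and analyze the algorithm, and Section 5 proves the lower bounds. Section 6 contains the extensions, and Section 7 concludes.

## 2. Problem Statement

Let $\mathcal X\subset\mathbb R^D$, $D\ge2$, be compact and convex with nonempty interior, scaled to have diameter 1. We minimize $f$ over $\mathcal X$ subject to $g_s(x)\ge0$ for $s=1,\dots,S$. An evaluation at $x$ returns $f(x)$ and all $g_s(x)$. It is a *violation* if some $g_s(x)<0$.

We write $\mathcal B(x,r)$ for the closed Euclidean ball, $[m]=\{1,\dots,m\}$, and $(a)_+=\max\{a,0\}$. Vectors are compared componentwise.

**Assumption 1.** The functions $f,g_1,\dots,g_S$ are Lipschitz on $\mathcal X$. Their smallest Lipschitz constants $\gamma,\rho_1,\dots,\rho_S$ are unknown.

**Assumption 2.** The first sample is a given point $x^{(1)}$ with $g_s(x^{(1)})>0$ for all $s$. A number $\Lambda\in[1,\infty]$ is given such that $\rho_s\le\Lambda\,g_s(x^{(1)})$ for all $s$.

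The case $\Lambda=\infty$ means that nothing is known about the constants. For $\delta\in(0,1]$, put
$$
\mathcal G_\delta=\{x\in\mathcal X:\ g_s(x)\ge\rho_s\delta\ \text{ for all }s\},\qquad \Lambda_\delta=\min\{\Lambda,1/\delta\}.
$$
Thus $\mathcal G_\delta$ consists of the points around which the true constants certify feasibility up to distance $\delta$. It does not depend on the units of the constraints.

Let $\mathcal R_\delta$ be the connected component of $\mathcal G_\delta$ containing $x^{(1)}$, and let $z^*_\delta=\min_{\mathcal R_\delta}f$. If $x^{(1)}\notin\mathcal G_\delta$, set $\mathcal R_\delta=\varnothing$ and $z_\delta^*=+\infty$.

**Problem 1.** Given $\delta$, $\Lambda$ and $k$, design an algorithm that, on every instance satisfying Assumptions 1 and 2, makes at most $N$ evaluations and at most $k$ violations, and samples a feasible point $\hat x$ with
$$
f(\hat x)\le z^*_\delta+\gamma\delta. \tag{1}
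$$

We denote by $N^*(\delta,\Lambda,k)$ the least $N$ for which a deterministic algorithm solves Problem 1. A randomized algorithm *solves* it if it never exceeds $N$ evaluations and, on every instance, meets the other two requirements jointly with probability at least $3/4$. Decision rules are assumed measurable.

**Remark 1.** In dimension one, two violations always suffice for the rate $\delta^{-1}$: walk in each direction with step $\delta$ until a violation occurs or the interval ends. This is why we assume $D\ge2$.

## 3. Budgeted Sweep Optimization: Algorithm

The algorithm explores a fixed graph several times, with a different level of caution for each constraint. It has two integer parameters, the granularity $B\ge2$ and the number of levels $m\ge1$.

### 3.1. Generation of candidate points

Let $Z\subset\mathcal X$ be a maximal set that contains $x^{(1)}$ and has pairwise distances at least $\delta/4$. Every point of $\mathcal X$ is at distance less than $\delta/4$ from $Z$.

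Join two points of $Z$ by a segment if their distance is less than $\delta/2$, and divide each segment into $B$ equal steps. Let $E$ consist of $Z$ and all division points. Consecutive points on a segment are called *neighbors*. Their distance is less than $\delta/(2B)$.

Comparing volumes of disjoint balls of radius $\delta/8$ gives $|Z|\le(9/\delta)^D$. It also shows that each point of $Z$ is joined to fewer than $5^D$ others. Hence
$$
|E|\le B\,(45/\delta)^D. \tag{2}
$$
Only points of $E$ are evaluated. Values are stored, so no point is evaluated twice.

### 3.2. Caution levels and sweeps

Define
$$
\underline\rho_s=\tfrac12 g_s(x^{(1)}),\qquad a_s(j)=\tfrac12\,\underline\rho_s B^{j-1}\delta,\qquad t_s=\min\{j\in\{1,2,\dots\}:\ \rho_s\le\underline\rho_sB^j\}.
$$
The algorithm knows the thresholds $a_s(j)$, but not the *true level* $t=(t_1,\dots,t_S)$. For $p\in[m]^S$, a point $x$ is *$p$-admissible* if $g_s(x)\ge a_s(p_s)$ for all $s$.

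The routine $\mathrm{Sweep}(p)$ is a graph search from $x^{(1)}$ that visits all neighbors of every visited $p$-admissible point. As soon as it visits an infeasible point, it stops and returns the index $s$ of a violated constraint. If this never happens, it returns *clear*. A sweep causes at most one violation, and a clear sweep causes none.

### 3.3. Selection of the caution levels

The vectors $p$ are chosen by playing the following *level game*. A set $\mathcal L$ of live vectors starts as $[m]^S$. In each move the player names any $p\in[m]^S$, and an opponent gives one of two answers:

- *clear*, which deletes from $\mathcal L$ all $v\ge p$;
- *cut $s$*, allowed only if $p_s<m$, which deletes all $v$ with $v_s\le p_s$.

Let $V_S(m)$ be the least $k$ such that the player can force $\mathcal L=\varnothing$ in finitely many moves with at most $k$ cuts. Note that $V_S(1)=0$. Define
$$
M(S,k)=\sup\{m:\ V_S(m)\le k\}\in\{1,2,\dots,\infty\}. \tag{3}
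$$

The following *quantile strategy* is an explicit way to play. It keeps a set $\mathcal C$, initially $[m]^{S-1}$, and repeats the phase below while $\mathcal C\neq\varnothing$. For $S=1$, the initial set consists of the empty tuple.

1. For each $s<S$, let $p_s$ be the least $j$ such that at least $|\mathcal C|/S$ vectors $v\in\mathcal C$ have $v_s\le j$. Put $p'=(p_1,\dots,p_{S-1})$.
2. Play $(p',m),(p',m-1),\dots,(p',1)$, stopping at the first cut.
3. If there was a cut $s<S$, delete from $\mathcal C$ all $v$ with $v_s\le p_s$. Otherwise delete all $v\ge p'$.

### 3.4. Algorithm summary

**Algorithm 1.** The inputs are $x^{(1)},\delta,B,m$ and a strategy for the level game.

1. Evaluate $x^{(1)}$, and build $E$ and the thresholds.
2. Run $\mathrm{Sweep}(m,\dots,m)$. If it is not clear, *abort*.
3. While $\mathcal L\ne\varnothing$, take the strategy's next move $p$ and run $\mathrm{Sweep}(p)$. If it returns $s$ with $p_s=m$, *abort*. Otherwise use the result as the opponent's answer.
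4. On finishing or aborting, return the best feasible sample.

## 4. Algorithm Analysis

The first lemma explains the rules of the game. A cut deletes levels that cannot be the true one. A clear answer deletes levels for which the work is already done.

**Lemma 1.**

(a) If $\mathrm{Sweep}(p)$ returns $s$, then $t_s>p_s$.

(b) If $\mathrm{Sweep}(p)$ is clear and $p\le t$, then some feasible sample satisfies (1).

*Proof.* (a) The infeasible point $y$ is a neighbor of a $p$-admissible point $x$. Therefore
$$
a_s(p_s)<g_s(x)-g_s(y)\le\rho_s\delta/(2B),
$$
which gives $\rho_s>\underline\rho_sB^{p_s}$.

(b) We may assume $\mathcal R_\delta\neq\varnothing$. We first show that every $x\in\mathcal X$ within $\delta/2$ of $\mathcal R_\delta$ is $p$-admissible. If $\rho_s\ge\underline\rho_s$, then $\rho_s\ge\underline\rho_sB^{t_s-1}$, and so
$$
g_s(x)\ge\rho_s\delta/2\ge a_s(t_s)\ge a_s(p_s).
$$
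If $\rho_s<\underline\rho_s$, then $p_s=t_s=1$. Since $\mathcal X$ has diameter 1, we get $g_s(x)\ge2\underline\rho_s-\rho_s\ge a_s(1)$.

Let $Z'$ be the set of points of $Z$ at distance less than $\delta/4$ from $\mathcal R_\delta$. The open balls of radius $\delta/4$ around them cover $\mathcal R_\delta$, and each ball meets it. Since $\mathcal R_\delta$ is connected, every point of $Z'$ is linked to $x^{(1)}$ by a chain in $Z'$ whose consecutive balls intersect.

Consecutive points of such a chain are joined by a segment, and that segment lies within $\delta/2$ of $\mathcal R_\delta$. All its points are therefore $p$-admissible, and the clear sweep visits all of $Z'$. Some point of $Z'$ is within $\delta/4$ of a minimizer of $f$ on $\mathcal R_\delta$, and it satisfies (1). ∎

**Lemma 2.** The quantile strategy empties $\mathcal L$ with at most $1+S(S-1)\ln m$ cuts. For $S=2$ it suffers at most $1+\lfloor\log_2m\rfloor$ cuts.

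*Proof.* We claim that after each phase, the first $S-1$ coordinates of every live vector form an element of $\mathcal C$. After a cut $s<S$ this is immediate. If the phase has no cut, then $(p',1)$ was cleared, and the claim follows.

Suppose instead that cut $S$ occurs at $(p',j)$. Then $j<m$, so $(p',j+1)$ was cleared. A vector whose first $S-1$ coordinates are at least $p'$ is deleted by that clear answer if $v_S>j$, and by the cut otherwise. This proves the claim, so $\mathcal C=\varnothing$ implies $\mathcal L=\varnothing$.

For each $s<S$, at least $|\mathcal C|/S$ vectors of $\mathcal C$ have $v_s\le p_s$, and fewer than $|\mathcal C|/S$ have $v_s<p_s$. By the union bound, at least $|\mathcal C|/S$ vectors satisfy $v\ge p'$. Every phase thus deletes at least a fraction $1/S$ of $\mathcal C$.

For $S=1$ there is one phase. For $S\ge2$, the number $n$ of phases satisfies $(1-1/S)^{n-1}m^{S-1}\ge1$. Each phase has at most one cut, and both bounds follow. ∎

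**Lemma 3.** The value $V_S(m)$ is nondecreasing in $m$. Moreover:

(a) $V_1(m)=1$ and $V_2(m)=1+\lfloor\log_2m\rfloor$ for $m\ge2$;

(b) $V_S(m)\le S(m-1)$;

(c) $V_S(m)\ge1+(m-1)(S-m/2)$ for $2\le m\le S$.

*Proof.* An opponent for $[m]^S$ can play on a larger grid by answering clear to all moves outside $[m]^S$. This gives monotonicity.

In the lower bounds, the opponent *protects* a set of live vectors and answers clear whenever this deletes none of them. It remains to specify the answer when $p\le v$ for some protected $v$.

(a) Lemma 2 gives the upper bounds. For $S=1$, protecting the vector $1$ forces a cut.

For $S=2$, protect the vectors $(i,m+1-i)$ with $i$ in an interval $I$, initially $[m]$. Suppose $p\le(i,m+1-i)$ with $i\in I$. Cut 1 spares all indices above $i$, and cut 2 spares all indices below $i$. If $|I|\ge2$, choose the cut that spares the larger side, and let that side be the new $I$. It has at least $\lfloor|I|/2\rfloor$ elements, and a cut that spares some vector is legal. If $|I|=1$, one more cut is legal because $p\ne(m,m)$. This forces $1+\lfloor\log_2m\rfloor$ cuts.

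(b) Let the player name only live vectors. Each move deletes the named vector. The cuts in any one coordinate occur at strictly increasing levels below $m$.

(c) Given distinct coordinates $s_1,\dots,s_{m-1}$, consider the vector with $v_{s_i}=i$ and all other entries equal to $m$. The opponent plays stages $i=1,\dots,m-1$. In stage $i$, the coordinates $s_1,\dots,s_{i-1}$ are fixed, and it protects all such vectors with $s_i\in A$. The set $A$ starts as the other $S-i+1$ coordinates.

If $p$ is below a protected vector, then $p_s\le i<m$ for some $s\in A$. The opponent cuts $s$ and removes it from $A$. The vectors still protected have $v_s>i$, so they survive. After $S-i$ cuts, one element of $A$ remains, and it becomes $s_i$.

After the last stage one vector is protected, and it forces one more cut, in coordinate $s_1$. The total is $1+\sum_{i=1}^{m-1}(S-i)$. ∎

**Theorem 1.** Suppose that $k\ge1$ or $\Lambda\le1/\delta$. Let $B^m\ge2\Lambda_\delta$, and run Algorithm 1 with a strategy that empties $\mathcal L$ with at most $k$ cuts. Then the algorithm solves Problem 1 with $N\le B(45/\delta)^D$.

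*Proof.* The bound on $N$ is (2).

Suppose first that $t\in[m]^S$. By Lemma 1(a), the algorithm never aborts, so it makes at most $k$ violations. By the same lemma, no cut deletes $t$. Hence $t$ is deleted by a clear sweep at some $p\le t$, and Lemma 1(b) gives (1).

Now suppose that $t\notin[m]^S$. Then $\rho_s>\underline\rho_sB^m\ge\Lambda_\delta\,g_s(x^{(1)})$ for some $s$. By Assumption 2, this forces $\Lambda>1/\delta$. Hence $k\ge1$ and $\mathcal R_\delta=\varnothing$, so (1) is automatic and only the violations need to be counted.

An abort in step 2 gives one violation. An abort in step 3 occurs at some $p\neq(m,\dots,m)$, because the sweep at $(m,\dots,m)$ was clear. The opponent had a legal cut at this $p$, so at most $k-1$ cuts preceded it. If there is no abort, there are at most $k$ cuts. In every case there are at most $k$ violations. ∎

## 5. Lower Bounds

We now show that every algorithm, wherever it samples, is in effect playing the level game.

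### 5.1. Hard instances

Fix $m\ge1$ and a nonempty set of *labels* $P\subset[m+1]^S$. There is a constant $c_0\in(0,1]$, depending only on $\mathcal X$, with the following property. For $r=c_0|P|^{-1/D}$, the set $\mathcal X$ contains disjoint balls $\mathcal B(o_p,3r)$, $p\in P$, none of which contains $x^{(1)}$. Put
$$
\beta=(r\Lambda_\delta)^{1/m},\qquad h=2\delta/\beta,\qquad b_j=\delta\beta^{j-1}/r\quad(j\in[m+1]).
$$
The construction is used when $\beta\ge3$. In that case $h<\delta$, $3\delta\le r$, and $b_1<\dots<b_{m+1}=\delta\Lambda_\delta\le1$.

The base instance has $f=0$ and
$$
g_s(x)=\min\Big\{1,\ \min_{p\in P}\big(b_{p_s}+(\|x-o_p\|-2r)_+/r\big)\Big\}.
$$
This function is Lipschitz with constant $1/r=b_1/\delta$. It equals $b_{p_s}$ on $\mathcal B(o_p,2r)$, and it equals 1 outside the open balls of radius $3r$.

For each label, choose a *site* $y_p\in\mathcal B(o_p,r)$. Its *core* is $\mathcal B(y_p,2\delta)$, and its *rim* is the shell $2\delta<\|x-y_p\|<2\delta+h$. Both lie in $\mathcal B(o_p,2r)$. Each site has one of three *contents*:

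- It is *empty*, and nothing changes.
- It holds a *pit of type $s$*, where $p_s\le m$. On the core and the rim, $g_s$ is replaced by $b_{p_s}\big(-1+2(\|x-y_p\|-2\delta)_+/h\big)$.
- It holds a *well*. On the core, $f$ is replaced by $\|x-y_p\|-2\delta$.

Every sample in the core of a pit is a violation.

**Lemma 4.** Any assignment of contents satisfies Assumptions 1 and 2. Suppose further that the only well is at $p^*$, and that $p^*_s>p_s$ whenever site $p$ holds a pit of type $s$. Then (1) requires a sample in the core of $p^*$.

*Proof.* The modified functions are continuous. A pit of type $s$ at $p$ has slope $2b_{p_s}/h=b_{p_s+1}/\delta$. Hence $\rho_s\le b_{m+1}/\delta=\Lambda_\delta$, while $g_s(x^{(1)})=1$. This proves the first claim.

Under the further hypothesis, $\rho_s\delta\le b_{p^*_s}\le1$. So $\mathcal G_\delta$ contains all points of $\mathcal X$ outside the open balls of radius $3r$ around the centers $o_p$, $p\ne p^*$. This set is path-connected, because a segment can be diverted along the disjoint boundary spheres when $D\ge2$. Hence $y_{p^*}\in\mathcal R_\delta$ and $z^*_\delta+\gamma\delta=-\delta$. Outside the core of $p^*$ we have $f=0$. ∎

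Now choose the sites independently and uniformly in their balls. A site is *opened* when a sample first falls in its core.

In the *lazy run* of an algorithm, evaluations are initially answered from the base instance. The content of a site is installed when the site is opened, just before the opening sample is answered. It may depend on the sequence of labels opened so far, and on randomness independent of the sites. The run is stopped after at most $N$ samples.

The lazy run is *faithful* if no sample falls in the rim of a site that is unopened at that time. A content changes the functions only on its core and rim. Therefore a faithful run is also the true run on every instance that has the installed contents, whatever the unopened sites hold.

**Lemma 5.** There is a constant $c>0$, depending only on $\mathcal X$, such that the following holds for every deterministic or randomized algorithm that solves Problem 1.

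(a) $N\ge c\,\delta^{-D}$.

(b) If $\beta<3$, or if $\beta\ge3$ and the lazy run is unfaithful with probability at least $1/8$, then
$$
N\ge c\,|P|^{-3}\,\delta^{-D}\Lambda_\delta^{1/m}. \tag{4}
$$

*Proof.* (a) Take $g_s\equiv1$ and $f(x)=-(2\delta-\|x-y\|)_+$, with $y$ uniform in $\mathcal X$. Success requires a sample within $2\delta$ of $y$. Up to the first such sample, the run is the same as for $f=0$. Thus $3/4\le N\operatorname{vol}\mathcal B(0,2\delta)/\operatorname{vol}\mathcal X$.

(b) Since $r\le1$, we have
$$
\beta\ge r\Lambda_\delta^{1/m}\ge c_0|P|^{-1}\Lambda_\delta^{1/m}. \tag{5}
$$
If $\beta<3$, then (4) follows from (a) and (5), after reducing $c$.

Let $\beta\ge3$. For a label $p$, consider the modified lazy run in which site $p$ is ignored and never opened. This run is independent of $y_p$, and it agrees with the lazy run until $p$ is opened. Each of its samples lies in the rim of $y_p$ with probability at most
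$$
\frac{(2\delta+h)^D-(2\delta)^D}{r^D}\le\frac{D(3\delta)^{D-1}h}{r^D}\le\frac{D(3\delta)^D|P|}{c_0^D\,\beta}.
$$
Summing over samples and labels gives $1/8\le N|P|^2D(3\delta)^D/(c_0^D\beta)$. Together with (5), this gives (4). ∎

### 5.2. Deterministic algorithms

We can now prove the main result, with the convention $1/\infty=0$.

**Theorem 2.** Let $D\ge2$ and $S\ge1$. Let $k\ge1$, or let $k=0$ and $\Lambda\le1/\delta$. Then
$$
c\,\delta^{-D}\Lambda_\delta^{1/M(S,k)}\ \le\ N^*(\delta,\Lambda,k)\ \le\ 3\cdot45^D\,\delta^{-D}\Lambda_\delta^{1/M(S,k)},
$$
where $c>0$ depends only on $\mathcal X$, $S$ and $k$. In particular, $N^*(\delta,\infty,k)=\Theta(\delta^{-D-1/M(S,k)})$ for $k\ge1$.

*Proof.* If $M(S,k)=\infty$, use Lemma 5(a), and Theorem 1 with $B=2$ and $m$ large.

Otherwise put $m=M(S,k)$. The upper bound is Theorem 1 with $B=\lceil(2\Lambda_\delta)^{1/m}\rceil\le3\Lambda_\delta^{1/m}$.

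For the lower bound, take $P=[m+1]^S$. By (3), $V_S(m+1)>k$. In the level game on $P$, let $V(\mathcal L)$ be the least number of cuts with which the player can empty $\mathcal L$. If $V(\mathcal L)>j\ge0$, then every move admits either a clear answer that leaves a value above $j$, or a legal cut that leaves a value above $j-1$. Otherwise that move would show $V(\mathcal L)\le j$. The opponent can therefore keep $\mathcal L$ nonempty for as long as it has made at most $k$ cuts. After $k+1$ cuts, let it always answer clear.

Consider a deterministic algorithm that solves Problem 1 but violates (4). By Lemma 5, $\beta\ge3$. In the lazy run, treat the opening of site $p$ as the move $p$. Leave the site empty if the opponent answers clear, and install a pit of type $s$ if it answers cut $s$. By Lemma 5, some choice of sites makes this run faithful. There are two cases.

1. *The opponent made $k+1$ cuts.* Leave the unopened sites empty. On the resulting instance, the algorithm samples the cores of $k+1$ pits and exceeds its budget.
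2. *The opponent made at most $k$ cuts.* Choose a vector $p^*$ that is live at the end. Its site was never opened, because every answer deletes the named vector. It survived all cuts, so $p^*_s>p_s$ for every pit of type $s$ at $p$. Put a well at $p^*$ and leave the other unopened sites empty. By Lemma 4, the algorithm fails to achieve (1).

Both cases are contradictions, so (4) holds with $|P|=(m+1)^S$. ∎

### 5.3. Randomized algorithms

For $S\ge2$ we build a distribution of instances that contains on the order of $S^2$ independent binary searches. Fix an integer $L\ge1$, and put $q=\lfloor S/2\rfloor$ and $m=q2^L$. Group the coordinates into pairs $(2j-1,2j)$, $j\in[q]$. If $S$ is odd, the last coordinate of every label is 1.

For a permutation $\pi$ of $[q]$ and $u\in\{0,\dots,2^L-1\}^q$, define the label $p=p(\pi,u)$ by
$$
p_{2j-1}=(i-1)2^L+1+u_i,\qquad p_{2j}=i2^L-u_i,\qquad\text{where } j=\pi(i),\ i\in[q].
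$$
We call $i$ the *stage* of pair $j$. Let $P\subset[m]^S$ be the set of these labels. The label determines $(\pi,u)$, and $|P|=q!\,2^{qL}\le m^{S/2}$.

Draw a uniform permutation $\sigma$ and independent uniform $L$-bit integers $w_{ij}$, $i,j\in[q]$. The target is $p^*=p\big(\sigma,(w_{i\sigma(i)})_i\big)$. For $p=p(\pi,u)\ne p^*$, let $i$ be the first stage with $(\pi(i),u_i)\ne(\sigma(i),w_{i\sigma(i)})$, and let $j=\pi(i)$. Put
$$
s(p)=2j-1\ \text{ if }u_i\le w_{ij},\qquad s(p)=2j\ \text{ otherwise}.
$$

**Lemma 6.**

(a) For every $p\ne p^*$, we have $p^*_{s(p)}>p_{s(p)}$.

(b) Suppose a procedure names labels one at a time and is told $s(p)$ after each $p\ne p^*$. The probability that it names $p^*$ within $K$ attempts is at most $\frac12+\frac{32K}{LS^2}$.

*Proof.* (a) If $j=\sigma(i)$, then $u_i\ne w_{ij}$, and the claim follows from the definition of the labels. Otherwise $j=\sigma(i')$ for some $i'>i$, since $\pi$ and $\sigma$ agree before stage $i$. Both coordinates of pair $j$ then exceed $i2^L$ in $p^*$ and are at most $i2^L$ in $p$.

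(b) We may assume that the procedure is deterministic and continues until it names $p^*$. Compute the reply to $p(\pi,u)$ by going through the stages $i=1,2,\dots$ as follows.

1. Read $w_{i\pi(i)}$ from its leading bit, and stop at the first bit that differs from the corresponding bit of $u_i$.
2. If all $L$ bits agree, *test* whether $\pi(i)=\sigma(i)$. Stop if the test fails, and go to the next stage otherwise.

The bits read and the outcomes of the tests determine the reply.

Call a bit *fresh* when it is read for the first time. Given $\sigma$ and everything read earlier, a fresh bit differs from the bit of $u_i$ with probability $1/2$, and a difference ends the attempt. So the number $F$ of fresh bits in the first $K$ attempts satisfies $\mathbb E F\le2K$.

Let $U_i$ be the number of distinct pairs tested at stage $i$, up to and including the first successful test there. Condition on all $w_{ij}$ and on $\sigma(1),\dots,\sigma(i-1)$. These variables determine $U_1,\dots,U_{i-1}$. They also determine every reply until a test at stage $i$ succeeds. Hence the $q-i+1$ remaining pairs are tested in an order that does not depend on $\sigma(i)$, which is uniform among them.

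It follows that the $U_i$ are independent, with $U_i$ uniform on $[q-i+1]$. Their sum is symmetric about its mean $q(q+3)/4\ge S^2/16$. Therefore $\Pr\big(\sum_iU_i<S^2/16\big)\le1/2$.

Pair $j$ is tested at stage $i$ only after all bits of $w_{ij}$ have been read. So if $p^*$ is named within $K$ attempts, then $F\ge L\sum_iU_i$. By Markov's inequality, this has probability at most $\frac12+\Pr(F\ge LS^2/16)\le\frac12+\frac{32K}{LS^2}$. ∎

**Theorem 3.** Let $D\ge2$, $S\ge2$, $k\ge0$, and $\mu=S\,2^{256(k+1)/S^2}$. Every randomized algorithm that solves Problem 1 has
$$
N\ge c\,\mu^{-2S}\,\delta^{-D}\Lambda_\delta^{1/\mu},
$$
where $c>0$ depends only on $\mathcal X$.

*Proof.* Take $L=\lceil256(k+1)/S^2\rceil$. Then $m\le\mu$ and $|P|^3\le\mu^{2S}$, so it suffices to prove (4). By Lemma 5 we may assume $\beta\ge3$.

Put a well at $p^*$ and a pit of type $s(p)$ at every other site $p$. By Lemmas 4 and 6(a), a run that achieves (1) with at most $k$ violations has $p^*$ among the first $k+1$ sites that it opens.

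Fix the sites and the algorithm's random choices. The lazy run then learns about $(\sigma,w)$ only through the contents of opened sites, so it is a procedure as in Lemma 6(b). Hence $p^*$ is among its first $k+1$ opened sites with probability at most $5/8$.

The true run succeeds with probability at least $3/4$, and it coincides with the lazy run when the latter is faithful. The lazy run is therefore unfaithful with probability at least $1/8$, and Lemma 5(b) gives (4). ∎

### 5.4. The resulting trade-off

**Corollary 1.** For $k\ge1$, we have $M(1,k)=\infty$ and $M(2,k)=2^k-1$. For every $S$, we have $M(S,k)=1$ if and only if $k<S$. For $S\ge2$,
$$
1+\lfloor k/S\rfloor\le M(S,k)\le1+2k/S\qquad\text{if }k\le S(S-1)/2,
$$
$$
\big\lfloor e^{(k-1)/S^2}\big\rfloor\le M(S,k)\le S\,2^{256(k+1)/S^2}\qquad\text{if }k\ge1.
$$

*Proof.* The first two sentences follow from Lemma 3, which gives $V_S(2)=S$.

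In the first display, the lower bound is Lemma 3(b). By Lemma 3(c), $V_S(S)>k$, so $M(S,k)<S$. The same lemma then gives $k\ge(M(S,k)-1)S/2$.

In the second display, the lower bound is Lemma 2. The upper bound follows by comparing Theorems 2 and 3 with $\Lambda=\infty$ and $\delta\to0$. ∎

Theorem 2 and Corollary 1 give Table 1.

**Corollary 2.** Let $D\ge2$ and $S\ge2$.

(a) Problem 1 can be solved deterministically with $N\le2(45/\delta)^D$ and at most $1+S(S-1)\ln\lceil\log_2(2\Lambda_\delta)\rceil$ violations.

(b) Suppose that $\Lambda_\delta$ exceeds a threshold depending only on $\mathcal X$ and $S$. Then every randomized algorithm that solves Problem 1 with $N\le\delta^{-D}\exp\sqrt{\ln\Lambda_\delta}$ needs
$$
k\ge\tfrac1{600}\,S^2\ln\ln\Lambda_\delta .
$$

*Proof.* Part (a) is Theorem 1 with $B=2$, $m=\lceil\log_2(2\Lambda_\delta)\rceil$ and the quantile strategy.

For (b), put $\ell=\ln\Lambda_\delta$. Theorem 3 gives $\ell/\mu-2S\ln\mu+\ln c\le\sqrt\ell$. For large $\ell$ this forces $\mu>\ell^{1/3}$, that is,
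$$
k+1>\frac{S^2}{256\ln2}\Big(\frac{\ln\ell}3-\ln S\Big).
$$
Since $768\ln2<600$, the claim follows for large $\ell$. ∎

## 6. Extensions and Implementation Aspects

### 6.1. On disjoint feasible regions

A second purpose of risk in [1] is to discover feasible regions that are not connected to the start. This has an additive price.

For $2\delta\le\nu\le1$, enlarge the benchmark in (1) from $\mathcal R_\delta$ to its union with all components of $\mathcal G_\delta$ that meet $\mathcal G_\nu$. For $\nu=2\delta$ the enlarged set contains all of $\mathcal G_{2\delta}$, so the guarantee is global.

**Proposition 1.** For the enlarged benchmark, a modification of Algorithm 1 satisfies Theorem 1 with the same $N$ and at most $k+(9/\nu)^D$ violations. Conversely, if $\Lambda=\infty$, every deterministic algorithm needs at least $c\nu^{-D}-1$ violations in the worst case, where $c>0$ depends only on $\mathcal X$.

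*Proof.* First evaluate a maximal set of *seeds* $Z_0\subset Z$ that contains $x^{(1)}$ and has pairwise distances at least $\nu/4$. It has at most $(9/\nu)^D$ points. Put $\underline\rho_s=\frac12\max_{Z_0}g_s$, and start every sweep from all feasible seeds.

Each point of $\mathcal G_\nu$ is within $\nu/2$ of a seed, and the segment between them lies in $\mathcal G_{\nu/2}\subset\mathcal G_\delta$. So every component of the benchmark contains a seed. If the benchmark is nonempty, this gives $\rho_s\le2\Lambda_\delta\underline\rho_s$. The proofs of Lemma 1 and Theorem 1 now apply, with each chain starting from the seed of its component.

For the converse, run the algorithm on $f=0$ and $g_s(x)=\max\{\nu-\|x-x^{(1)}\|,-\nu\}$. Suppose it makes $k'$ violations, where $(k'+1)\operatorname{vol}\mathcal B(0,3\nu)<\operatorname{vol}\mathcal X$. Then some $y\in\mathcal X$ is farther than $2\nu$ from all samples.

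Replace $g_s$ by $\max\{g_s,\nu-\|x-y\|\}$ and $f$ by $-(2\delta-\|x-y\|)_+$. No sampled value changes and $y\in\mathcal G_\nu$, so the algorithm fails on the new instance. ∎

For $\Lambda=\infty$, $S\ge2$ and small $\delta$, Proposition 1 and Corollary 2 show that the deterministic rate $O(\delta^{-D})$ costs $\Theta\big(\nu^{-D}+S^2\log\log(1/\delta)\big)$ violations.

### 6.2. On a fixed instance

For $\Lambda=\infty$, the hard instances become steeper as $\delta\to0$. On a fixed instance, the number of violations can be kept bounded without any prior information.

**Proposition 2.** Let $\kappa=\max_s\rho_s/g_s(x^{(1)})$. An algorithm that is given $\delta$, but no bound on $\kappa$, achieves (1) with $N\le2(45/\delta)^D$ and $O(S^2\ln\ln(16+\kappa))$ violations, uniformly in $\delta$.

*Proof.* Run Algorithm 1 with $B=2$ and the quantile strategy. Start with $m=2$. After each abort, square $m$ and run again, keeping the stored values.

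In a run that does not abort, no cut deletes the vector $(\min\{t_s,m\})_s$. It is therefore deleted by a clear sweep at some $p\le t$, and (1) holds.

An abort implies $m<\max_st_s\le2+\log_2(1+\kappa)$. So the last value of $m$ is at most $(2+\log_2(1+\kappa))^2$. As in the proof of Theorem 1, each run causes at most $1+S^2\ln m$ violations. The values of $\ln m$ form a geometric sequence, and summing gives the claim. ∎

### 6.3. On bounded noise

Suppose that readings of $f$ and $g_s$ have errors bounded by unknown amplitudes $\bar\epsilon_f$ and $\bar\epsilon_s$, and that the constraint readings at $x^{(1)}$ are positive. Define $\mathcal R_\delta$ and $t$ using $\rho'_s=\rho_s+8\bar\epsilon_s/\delta$ in place of $\rho_s$. Run Algorithm 1 on the readings, with $B=2$, $m=\lceil\log_2(4/\delta)\rceil$ and the quantile strategy.

The proofs of Lemma 1 and Theorem 1 carry over, because of the following facts.

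- Readings of $g_s$ at neighbors differ by at most $\rho_s\delta/4+2\bar\epsilon_s=\rho_s'\delta/4$.
- Any two readings of $g_s$ differ by at most $\rho'_s$.
- Readings within $\delta/2$ of $\mathcal R_\delta$ are at least $\rho'_s\delta/2$. In particular, $\rho'_s\le4\underline\rho_s/\delta$ if $\mathcal R_\delta\ne\varnothing$.

Thus at most $1+S(S-1)\ln m$ samples have a negative constraint reading. Among the other samples, the one with the lowest cost reading satisfies $f\le z^*_\delta+\gamma\delta+2\bar\epsilon_f$. This bounds only the *observed* violations. The other samples are guaranteed to satisfy $g_s\ge-\bar\epsilon_s$.

### 6.4. On experiments that crash

Suppose that an infeasible experiment returns no values, and that $\Lambda\le1/\delta$. Then the order of complexity in Theorem 2 is unchanged. The lower bound is inherited, so we only need to recover the answer of a sweep.

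Divide each segment into $2B$ steps, keeping the same thresholds. After a crash at a neighbor $y$ of a $p$-admissible point $x$, walk from $x$ toward $y$ in $\lceil\Lambda\rceil$ equal steps. Each step is shorter than $\delta/(8\Lambda)$, so it changes each $g_s$ by at most $a_s(p_s)/2$.

Stop at the first point where some $g_s<a_s(p_s)/2$. This point is feasible, so it comes before $y$. It shows that $\rho_s\delta/(4B)>a_s(p_s)/2$, hence $t_s>p_s$, and the sweep can return $s$. The total number of evaluations is at most $2B(45/\delta)^D+k\Lambda$.

### 6.5. On the computational complexity

The quantile strategy uses at most $1+S^2\ln m$ phases, each with at most $m$ graph searches. It stores at most $m^{S-1}$ level vectors. For fixed $S$ and $m=O(\log(1/\delta))$, the work is within polylogarithmic factors of one traversal of the graph. The exponential dependence on $D$ cannot be avoided in the worst case, by Lemma 5(a).

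## 7. Conclusions

For deterministic algorithms with exact evaluations, we have determined how a budget of constraint violations reduces the worst-case cost of optimizing over the reachable region with unknown Lipschitz constants. One violation suffices for the optimal rate when there is one constraint. With several constraints, every fixed budget leaves a polynomial loss, and removing the loss takes $\Theta(S^2\log\log(1/\delta))$ violations, with or without randomization.

Two questions remain open. For $S\ge3$, the integer $M(S,k)$ can be computed from the level game, but in general we have only the bounds of Corollary 1 and no closed form. Also, Algorithm 1 is designed for the worst case and does not use the cost to guide its samples. It would be useful to combine its choice of caution levels with an exploitation routine such as that of [1].
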